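# Sparsity-free localization of spikes and spline knots from noisy Chebyshev moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed measure with $s$ atoms is observed through $m+1$ Chebyshev moments, some exact and the others perturbed by Gaussian noise. De Castro and Mijoule bounded the error of total variation regularization at each spike by a multiple of the tuning parameter $\lambda$. We show that if the data term is tapered, this error is at most $C\lambda/m$ at all spikes simultaneously. The constant depends neither on $s$ nor on the amplitudes, some of which may lie below the noise level. The resulting rates for amplitudes and positions are minimax. For the original, untapered program we prove the bound $Cs^\beta\lambda/m$ with $\beta<1$, and we show that some positive power of $s$ is unavoidable. The results apply to the knots of non-uniform splines.

**Keywords:** LASSO, super-resolution, non-uniform splines, algebraic polynomials, minimax rates.

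## 1. Introduction

### 1.1. Knots of non-uniform splines

A spline $f$ of degree $d$ on $[-1,1]$ is determined by its boundary values and by the discrete measure $f^{(d+1)}$, whose atoms sit at the knots. Integration by parts turns the boundary values into $d+1$ exact moments of this measure. It turns a noisy polynomial approximation of $f$ into $m-d$ noisy moments [3, 8]. Recovering the knots is therefore a deconvolution problem.

The number of knots may be proportional to $m$, and the jumps may have very different sizes, some too small to be detected. We ask how well one knot can be recovered in the presence of all the others.

### 1.2. Spike deconvolution from polynomial moments

The main theorem of De Castro and Mijoule [8] concerns spikes separated by $5\pi/m$ in the variable $\arccos t$, and a tuning parameter $\lambda$ of order at least $\sigma\sqrt{(m-d)\log m}$. It rests on one inequality for a Bregman divergence, integrated over the whole interval, so that each spike is charged for the errors made at all the others. We treat this divergence as a positive measure and bound it on every interval of length $1/m$. The error at a given spike then compares as follows.

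| Result | Program | Error at one spike |
|---|---|---|
| [8] | flat weights | $C\lambda$ |
| [16], Fourier data | flat weights | $Cs\lambda/m$ |
| Theorems 1(b) and 3 | flat weights | $Cs^\beta\lambda/m$ with $\beta<1$; false for $\beta=0$ |
| Theorems 1(a) and 2 | tapered weights | $C\lambda/m$, minimax |

### 1.3. Previous works

Exact recovery under a separation condition is due to Candès and Fernandez-Granda [5]. The constant was improved in [13], and the polynomial setting was treated in [3]. Localization under noise was studied in [2, 6, 8, 12], and the small-noise regime in [10].

For spikes of arbitrary amplitudes, the best bounds we know are those of Tang, Bhaskar and Recht [16]. They hold for Fourier data when $\lambda$ is a large multiple of $\sigma\sqrt{m\log m}$, and they are linear in $s$. The bounds of [15], which cover more general kernels, also grow with $s$.

Bounds free of $s$ were known when every spike is well above the noise. The closest result is that of Li and Tang [14], from whom we take the idea of weighting the data term. If $B$ is the ratio of the largest to the smallest amplitude, they obtain amplitude errors $O(B\sigma\sqrt{\log m/m})$ and the corresponding position errors. They require all amplitudes to exceed $10^7B^2\sigma\sqrt{\log m/m}$. They also recover the exact number of spikes, which we do not claim. The optimal rates for subspace methods [9, 11] likewise compare the noise with the smallest amplitude. Our results assume nothing about the amplitudes.

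The proofs borrow the Bregman divergence from [4] and the reduction to local moments from [6, 12, 16]. They also use the IMS localization formula for Schrödinger operators [7]. The induction on scales and the two-scale construction are in the manner of homogenization theory [1].

## 2. General model and notation

Put $\operatorname{dist}(t,t')=|\arccos t-\arccos t'|$. Let $\varphi_0=1$ and $\varphi_k=\sqrt2\,T_k$, where $T_k$ is the Chebyshev polynomial, and let $c_k(\mu)=\int\varphi_k\,d\mu$. The target is

$$x=\sum_{i=1}^s a_i\delta_{t_i},\qquad a_i\in\mathbb R\setminus\{0\},\qquad t_i=\cos\theta_i,\quad \theta_i\in[0,\pi],$$

with support $\mathbf T$. For some $-1\le d<m$ we observe $y_k=c_k(x)+\xi_k$, $0\le k\le m$. Here $\xi_k=0$ for $k\le d$, and the other $\xi_k$ are independent $\mathcal N(0,\sigma^2)$ variables.

### 2.1. A weighted $\ell_1$-minimization procedure

We consider

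$$\hat x\in\arg\min\Big\{\frac12\sum_{k=d+1}^m w_k\big(c_k(\mu)-y_k\big)^2+\lambda\|\mu\|_{TV}\ :\ c_k(\mu)=y_k\text{ for }k\le d\Big\}.\tag{1}$$

The *flat* weights $w_k=1$ give the program of [8]. The *tapered* weights are

$$w_k=\Big(1-\frac k{m+1}\Big)\max\Big\{1,\frac{d+1}{k-d}\Big\}^{1/3}.$$

For $d\le0$ these are the Fejér weights. The weights change only the quadratic objective of the dual problem, so the semidefinite method of [8] applies to both programs.

### 2.2. Contribution

**Definition 1.** The set $\mathbf T$ is *$n$-certifiable* if for every $v\in\{\pm1\}^s$ there is a real polynomial $q$ of degree at most $n$ with $|q|\le1$ on $[-1,1]$ and $q(t_i)=v_i$ for all $i$.

We use the following published results. Take points of $\mathbb R/2\pi\mathbb Z$ separated by $4\pi/n$ with $n\ge128$ [5, Proposition 2.1], or by $2.52\pi/n$ with $n\ge1000$ [13, Proposition 2.3]. Then every sign pattern on them is interpolated by a trigonometric polynomial of degree $n$ and modulus at most $1$. Taking real and even parts, $\mathbf T$ is $n$-certifiable whenever $\{\pm\theta_i\}$ is so separated.

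The hypothesis of [8] implies:

$$\text{distinct points of }\{\pm\theta_i\}\subset\mathbb R/2\pi\mathbb Z\text{ are at least }5\pi/m\text{ apart.}\tag{S}$$

For $m\ge160$, (S) implies the hypothesis of Theorem 1 below with $\varepsilon=1/6$.

Let $B(t)$ be the closed ball of centre $t$ and radius $c_0/m$, where $c_0=1.0361$ as in [8]. Put

$$B_i=B(t_i),\qquad \rho_i=\frac{\sin\theta_i}m+\frac1{m^2},\qquad u_i(t)=\frac{t-t_i}{\rho_i}.$$

Let $D_i=u_i^2$ if $|t_i|<1$, and $D_i=|u_i|$ if $t_i=\pm1$. The balls $B_i$ will be disjoint. Define $D=D_i$ on $B_i$ and $D=1$ elsewhere. Under (S), $D$ is comparable to the cost $\min\{m^2\operatorname{dist}(\cdot,\mathbf T)^2,c_0^2\}$ used in [8]. As there, for $\eta>0$ we set

$$\lambda_0=\sigma\big[8(1+\eta)(m-d)\log(5(m+d+1))\big]^{1/2}.$$

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There are constants $A,C>0$ and $\beta\in(0,1)$, depending only on $\varepsilon$, with the following property. Let $m\ge20/\varepsilon$, let $\mathbf T$ be $n$-certifiable for some $n\le(1-\varepsilon)m$, and let $\lambda>0$ satisfy $\lambda\ge\lambda_0$. Put $s_*=s$ if $\lambda\ge A\lambda_0$, and $s_*=m$ otherwise. Set*

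- *(a) $\mathcal E=C\lambda/m$, for the tapered weights and $d\le m/4$;*
- *(b) $\mathcal E=Cs_*^\beta\lambda/m$, for the flat weights and any $d$.*

*With probability at least $1-[5(m+d+1)]^{-\eta}$, every solution $\hat x$ of (1) satisfies:*

*(i) Spurious mass:*
$$\sup_t\int_{B(t)}D\,d|\hat x|\le\mathcal E\qquad\text{and}\qquad\int D\,d|\hat x|\le Cs_*\lambda/m .$$

*(ii) Amplitudes: $|a_i-\hat x(B_i)|\le\mathcal E$ for every $i$.*

*(iii) Positions: if $|a_i|\ge2\mathcal E$, then $\hat x$ has constant sign on $B_i$, and its support has a point $\hat t\in B_i$ with $D(\hat t)\le2\mathcal E/|a_i|$. Moreover, the barycentre $\bar t_i$ of $\hat x$ on $B_i$ satisfies*
$$|\bar t_i-t_i|\le 2\rho_i\,\mathcal E/|a_i| .$$

With $\lambda=\lambda_0$, part (a) gives amplitude errors $O(\sigma\sqrt{\log m/m})$, a factor $m$ smaller than in [8]. It gives position errors $O(\sigma\sqrt{\log m}\,m^{-3/2}/|a_i|)$, which are linear in the noise where [8] has a square root. Part (b) gains a factor of at least $m^{1-\beta}$ for the estimator and the tuning parameter of [8]. Unlike those of [8], our constants are not explicit.

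**Remark.** The hypothesis with $\varepsilon=0$ is necessary. If $\mathbf T$ is not $m$-certifiable, then by duality some $x$ supported on $\mathbf T$ does not have minimal norm among the measures with the same moments. For $\sigma=0$, the solutions of (1) then do not converge to $x$ as $\lambda\to0$.

**Remark.** If $d>m/4$, one may apply (a) with $\lfloor m/4\rfloor$ in place of $d$. The proof only needs the noise variances to be at most $\sigma^2$.

**Remark.** The clusters can be read from $\hat x$. We have $D\ge c$ at distance more than $1/(8m)$ from $\mathbf T$. So by (i), a ball of radius $1/(8m)$ with $|\hat x|$-mass above a large multiple of $\mathcal E$ is centred within $1/(4m)$ of some $t_i$. By (i) and (ii), every spike that is a large enough multiple of $\mathcal E$ produces such a ball. The concentric ball of radius $1/m$ may then replace $B_i$ in (ii) and (iii), with larger constants.

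The rates in (a) cannot be improved when $s$ is at least a power of $m$.

**Theorem 2.** *Let $s\ge33$ be odd, with $16(d+1)\le s+1\le m/10$. Put*
$$\mathcal E_*=\frac\sigma4\sqrt{\frac{\log((s-1)/2)}m},$$
*and let $a\ge\mathcal E_*$. Consider the measures with $s$ ordered spikes that satisfy (S) and have all amplitudes in $[a/2,2a]$.*

- *For any estimators $\tilde a_i$, one of these measures gives $\max_i|\tilde a_i-a_i|\ge\mathcal E_*/2$ with probability at least $1/2$.*
- *For any estimators $\tilde t_i$, one of them gives $\max_i|\tilde t_i-t_i|/\rho_i\ge c\,\mathcal E_*/a$ with probability at least $1/2$, where $c>0$ is absolute.*

The flat program does not satisfy the bound in (a).

**Theorem 3.** *There are absolute constants $c,\beta',m_0>0$ such that the following holds. Let $d=-1$, let $m\ge m_0$ be a multiple of $3$, and let $\lambda>0$ satisfy $\lambda\ge\lambda_0$. Put $\kappa=\min\{m,\lambda/(\sigma\sqrt m)\}$. Then there is a measure $x$ satisfying (S) such that, with probability at least $1-(5m)^{-\eta}-e^{-m/2}$, every solution of the flat program has*
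$$\sup_t\int_{B(t)}D\,d|\hat x|\ge c\,\kappa^{\beta'}\lambda/m .$$

Taking $\sigma$ small shows that $\beta\ge\beta'$ in Theorem 1(b) for $\varepsilon=1/6$. At $\lambda=\lambda_0$, the flat program loses at least a power of $\log m$. We do not determine the best exponent. Theorems 2 and 3 are proved in Appendices C and D.

### 2.3. Two interpolation lemmas

From now on $c$ and $C$ denote positive constants depending only on $\varepsilon$.

Through $t=\cos\theta$, we regard functions and measures on $[-1,1]$ as even functions and even measures on the circle, preserving mass. Norms and integrals of functions refer to $d\theta/2\pi$, and a function $f$ is identified with the measure $f\,d\theta/2\pi$. Primes denote derivatives in $\theta$, and $|\theta|$ is the distance to $2\pi\mathbb Z$. We write

$$\mu[k]=\int e^{-ik\theta}d\mu,\qquad S_n\mu=\sum_{|k|\le n}\mu[k]e^{ik\theta}.$$

For even $\mu$ we have $S_n\mu=\sum_{k\le n}c_k(\mu)\varphi_k$. The Fejér kernel $K_M$ has coefficients $(1-|k|/M)_+$.

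An *envelope* is a positive function $W$ with $W(\theta)\le W(\alpha)(1+m|\theta-\alpha|)^2$ for all $\theta,\alpha$. Sums of envelopes are envelopes. Constants are envelopes, and so are

$$\omega_{R,\alpha}(\theta)=R(1+R|\theta-\alpha|)^{-2},\qquad 1\le R\le m.$$

We write $f\prec W$ if $|f^{(j)}|\le m^jW$ for $0\le j\le4$. Two classical facts will be used.

- **(F1)** A real trigonometric polynomial $P$ of degree $n$ with $|P|\le1$ satisfies $|(\arccos P)'|\le n$ (Bernstein–Szegő).
- **(F2)** For each integer $R\ge1$ there is a kernel $\mathcal V_R$ with $\mathcal V_R[k]=1$ for $|k|\le2R$ and $|\mathcal V_R^{(j)}(\theta)|\le CR^{j+1}(1+R|\theta|)^{-4}$ for $j\le4$. Convolution with $\mathcal V_m$ gives two consequences for $P$ of degree at most $2m$. First, $|P|\le W$ implies $P\prec CW$. Second, $\sum_j|P(\alpha_j)|\le Cm\|P\|_1$ if the $\alpha_j$ are $1/m$-separated.

Assume the hypothesis of Theorem 1. By (F1), the points of $\mathbf T$ are more than $\pi/m$ apart. Hence the $B_i$ are disjoint and $s\le m$. With $\delta=\operatorname{dist}(t,t_i)$, we have $|t-t_i|\asymp\delta(\sin\theta_i+\delta)$ and $|u_i|\le m\delta+m^2\delta^2/2$. In particular $|u_i|\le2$ on $B_i$ and $|u_i|\ge c$ outside $B_i$.

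Let $f\prec W$ be even. Put $\dot f_i=\rho_i\,\partial_tf(t_i)$ if $|t_i|<1$, and $\dot f_i=0$ otherwise. Then

$$|\dot f_i|\le CW(\theta_i),\qquad |f-f(t_i)-\dot f_iu_i|\le CW(\theta_i)D\quad\text{on }B_i.\tag{2}$$

By Taylor's formula in $t$, it suffices to show that $|\partial_t^jf|\le CW(\theta_i)\rho_i^{-j}$ on $B_i$ for $j=1,2$. We have

$$\partial_tf=-\frac{f'}{\sin\theta},\qquad \partial_t^2f=\frac{f''\sin\theta-f'\cos\theta}{\sin^3\theta}.$$

These formulas give the claim where $\sin\theta\ge1/m$. Elsewhere, use that $f'$ and $f'''$ vanish at $0$ and $\pi$, and that the last numerator has derivative $(f'''+f')\sin\theta$.

Put $N=\lfloor\varepsilon m/20\rfloor$ and $v_i=\operatorname{sign}a_i$.

**Lemma 1.** *Let $W$ be an even envelope and let $f\prec W$ be even. There is an even polynomial $\mathcal Hf$ of degree at most $n+4N$ such that*
$$|\mathcal Hf|\le C\sum_iW(\theta_i)\big(1+m\operatorname{dist}(\cdot,t_i)\big)^{-4}\le CW,\qquad |f-\mathcal Hf|\le CWD.$$

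*Proof.* Let $q$ be a certificate of degree at most $n$ for $v$. Let $q_i$ be one for $v$ with its $i$-th sign reversed. Put $\ell_i=v_i(q-q_i)/2$. Then $|\ell_i|\le1$ and $\ell_i(\theta_j)=\delta_{ij}$. Also $\ell_i'(\theta_j)=0$, because $q$ and $q_i$ are extremal at $\theta_j$.

Let $J=(K_N/N)^4$ and

$$J_i(\theta)=\frac{J(\theta-\theta_i)+J(\theta+\theta_i)}{1+J(2\theta_i)}.$$

This even polynomial has degree at most $4N-4$. It satisfies $J_i(t_i)=1$, $J_i\ge c$ on $B_i$, and $0\le J_i\le C(1+m\operatorname{dist}(\cdot,t_i))^{-8}$. Let $\gamma_i$ be the coefficient $\dot f_i$ of (2) for the function $J_i$, and put $k_i=J_i(1-\gamma_iu_i)$. By (2), $|\gamma_i|\le C$ and $|k_i-1|\le CD$ on $B_i$. Define

$$\mathcal Hf=\sum_i\big(f(t_i)+\dot f_iu_i\big)k_i\ell_i .$$

The first estimate follows from the decay of $J_i$, the envelope property and the separation of $\mathbf T$. By (F2), $f-\mathcal Hf\prec CW$. This function and its derivative vanish at every $\theta_i$. So (2) gives the second estimate on the balls. Outside the balls, $D=1$. ∎

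**Lemma 2.** *There is an even real polynomial $Q$ of degree at most $(1-3\varepsilon/4)m$ with*
$$Q(t_i)=v_i,\qquad |Q|\le1-cD,\qquad \|Q\|_2^2\le Cs/m.$$

*Proof.* Keep the notation above. Each $D_i$ is a polynomial in $t$ on $[-1,1]$. Put $g_i=J_i(1-\gamma_iu_i-A_0D_i)$. For a large enough constant $A_0$, we have $g_i\le1-D$ on $B_i$ and $g_i\le0$ outside $B_i$. Moreover $\sum_i|g_i|\le C_1$.

Let $\delta=1/(1+C_1)$ and $\Sigma=\frac\delta2\sum_ig_i^-$, so that $\Sigma\le1-\delta$. Define

$$Q_0=(1-\delta)q+\delta\sum_iv_ig_i\ell_i=(1-\delta-\Sigma)\,q+\frac\delta2\sum_ig_i^-q_i+\delta\sum_iv_ig_i^+\ell_i .$$

The first expression gives $Q_0(t_i)=v_i$. The second gives $|Q_0|\le1-\delta+\delta\sum_ig_i^+\le1-\delta D/4$.

It remains to localize $Q_0$. Let $L\ge4$, and let $\chi$ be the convolution of $K_N$ with the indicator of $\{\operatorname{dist}(\cdot,\mathbf T)\le L/m\}$. Then $0\le\chi\le1$ and $\|\chi\|_1\le CLs/m$. Also $1-\chi\le C/L$ within distance $L/(2m)$ of $\mathbf T$. By (F2),

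$$f:=(1-\chi)Q_0\prec\frac CL\big(1+m\operatorname{dist}(\cdot,\mathbf T)\big)^2 .$$

Put $Q=\chi Q_0+\mathcal Hf=Q_0-(f-\mathcal Hf)$. Its degree is at most $n+5N$. By Lemma 1, $|Q-Q_0|\le CD/L$ on the balls, and $|Q|\le|Q_0|+C/L$ everywhere. A large constant $L$ therefore gives $Q(t_i)=v_i$ and $|Q|\le1-\delta D/8$. Finally, $\|Q\|_2^2\le\|Q\|_1\le\|\chi\|_1+\|\mathcal Hf\|_1\le Cs/m$. ∎

### 2.4. Proof of Theorem 1

Put $h=\hat x-x$, $E=\sum_k\xi_k\varphi_k$, $E_w=\sum_{k>d}w_k\xi_k\varphi_k$ and $m_1=(1-\varepsilon/2)m$. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *With the probability stated in Theorem 1, $\|E\|_\infty\le\lambda_0$ and $\|E_w\|_\infty\le2\lambda_0$. Moreover, for every solution $\hat x$ there is an even real polynomial $p$ of degree at most $m$ such that*
$$|p|\le1,\qquad p\hat x=|\hat x|,\qquad \lambda p[k]=w_{|k|}\big(E[k]-h[k]\big)\quad(d<|k|\le m).\tag{3}$$

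For $d\ge0$, let $\tau_k=\min\{1,(|k|-d)_+/(d+1)\}^{1/3}$. For $d=-1$, let $\tau_k=1$.

**Lemma 4.**

1. *For $d\ge0$ and an integer $a\ge1$, the kernel $V_a$ with coefficients $1-\min\{1,(|k|-d)_+/a\}$ has $\|V_a\|_1\le C\log(2+d/a)$.*
2. *The Fourier multiplier $(\tau_k)$ has norm at most $C$ on $L^\infty$.*
3. *The multiplier $(1-|k|/(m+1))^{-1}$ has $L^1$ operator norm at most $C$ on polynomials of degree at most $m_1$.*

We work on the event of Lemma 3. Note that $h[k]=E[k]=0$ for $|k|\le d$. The object to estimate is the positive measure

$$\nu=(p-Q)h=(|\hat x|-Q\hat x)+(|x|-px)\ \ge\ cD|\hat x|.\tag{4}$$

Suppose that a number $\Lambda$ satisfies

$$\Big|\int P\,dh\Big|\le\Lambda\|P\|_1\qquad\text{whenever }\deg P\le m_1.\tag{5}$$

Then for every envelope $W$ and every complex $f\prec W$,

$$\Big|\int f\,dh\Big|\le C\Big(\int WD\,d|\hat x|+\Lambda\|W\|_1\Big)\le C\Big(\int W\,d\nu+\Lambda\|W\|_1\Big).\tag{6}$$

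Indeed, the measures are even, so we may replace $f$ and $W$ by their even parts. Then $\int f\,dh=\int\mathcal Hf\,dh+\int(f-\mathcal Hf)\,d\hat x$, and Lemma 1 applies.

**Step 1: total mass.** Put $\|h\|_w^2=\sum_{k>d}^mw_kc_k(h)^2$. By (3),

$$\lambda\|\nu\|_{TV}+\|h\|_w^2=\int(E_w-\lambda Q)\,dh.\tag{7}$$

Since $w_k\ge\varepsilon/2$ for $d<k\le m_1$, we have $|\int P\,dh|\le C\|P\|_2\|h\|_w$ when $\deg P\le m_1$. Lemma 1 with a constant envelope gives $\|\mathcal HE_w\|_2\le C\lambda_0\sqrt{s/m}$ and $|E_w-\mathcal HE_w|\le C\lambda_0D$. So the right side of (7) is at most

$$C\lambda\sqrt{s/m}\,\|h\|_w+C\lambda_0\|\nu\|_{TV}.$$

If $\lambda\ge A\lambda_0$ with $A$ large, the last term is absorbed, and

$$\|\nu\|_{TV}\le Cs_*\lambda/m,\qquad \|h\|_w^2\le Cs_*\lambda^2/m.\tag{8}$$

For the flat weights and any $\lambda\ge\lambda_0$, the right side of (7) is at most $2\lambda\|h\|_w$. So (8) also holds with $s_*=m$. For the tapered weights, the bound $\|\nu\|_{TV}\le C\lambda$ is proved in Step 2.

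**Step 2: local mass, tapered weights.** Let $M=m+1$, $\zeta=h-E$ and $p^\sharp=\sum_k\tau_kp[k]e^{ik\theta}$. By (3) and Lemma 4(2),

$$\lambda p^\sharp=-K_M*\zeta,\qquad \|p^\sharp\|_\infty\le C.$$

Together with Lemma 4(3) and $\|E\|_\infty\le\lambda$, this gives (5) with $\Lambda=C\lambda$. For integers $1\le R\le\varepsilon m/8$, put

$$X(R)=1+\frac1\lambda\sup_\alpha\int\omega_{R,\alpha}\,d\nu .$$

Let $g$ be a real trigonometric polynomial of degree at most $R$ with $\|g\|_2=1$. Write

$$\int g^2d\nu=\int g^2(p-p^\sharp-Q)\,dh+\int g^2p^\sharp E+\int g^2p^\sharp\,d\zeta .$$

The polynomial $p-p^\sharp$ involves only frequencies $|k|\le2d\le m/2$. So (5) bounds the first term by $C\lambda$. The second term is also at most $C\lambda$.

For the third term, use $K_M(\theta)=(1-\cos M\theta)/(2M\sin^2(\theta/2))$ and symmetrize:

$$\lambda\int g^2p^\sharp d\zeta=-\sum_kK_M[k]\,\big|(g\zeta)[k]\big|^2-\frac1{4M}\iint\Gamma(\theta,\phi)\big(1-\cos M(\theta-\phi)\big)\,d\zeta(\theta)\,d\zeta(\phi),$$

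where

$$\Gamma(\theta,\phi)=\frac{(g(\theta)-g(\phi))^2}{\sin^2((\theta-\phi)/2)}.$$

The sum over $k$ is nonnegative and can be dropped. The function $\Gamma$ is a nonnegative trigonometric polynomial of degree at most $2R$ in each variable, and $\iint\Gamma=4\sum_k|k|\,|g[k]|^2\le4R$.

For $j\in\{0,\pm M\}$, put $Z_j(\alpha)=\int\mathcal V_R(\theta-\alpha)e^{ij\theta}d\zeta(\theta)$. The integrand is $\prec C\omega_{R,\alpha}$, so (6) gives $|Z_j|\le C\lambda X(R)$. Since $\mathcal V_R$ reproduces $\Gamma$ in each variable,

$$\Big|\iint\Gamma\,e^{ij(\theta-\phi)}d\zeta\,d\zeta\Big|=\Big|\iint\Gamma(\alpha,\alpha')Z_j(\alpha)Z_{-j}(\alpha')\Big|\le CR\lambda^2X(R)^2 .$$

We have proved that $\int g^2d\nu\le C\lambda\,(1+RX(R)^2/m)$. For $g=1$ we have $\Gamma=0$, and the same computation gives $\|\nu\|_{TV}\le C\lambda$.

Now take for $g$ the translates of the normalized Dirichlet kernel of degree $R$. Then $g^2\ge cR$ on a prescribed arc of length $2/R$. Summing over such arcs, we get a constant $A_1$ with

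$$X(1)\le2A_1,\qquad X(R)\le A_1\Big(1+\frac RmX(R)^2\Big).\tag{9}$$

Also $X(2R)\le2X(R)$, because $\omega_{2R,\alpha}\le2\omega_{R,\alpha}$. Suppose that $X(R)\le2A_1$ and $2R\le m\min\{\varepsilon/8,1/(16A_1^2)\}$. Then $X(2R)\le4A_1$, and (9) improves this to $X(2R)\le2A_1$. By induction, $X(R)\le2A_1$ for some $R\ge cm$. Therefore

$$\sup_\alpha\int\omega_{m,\alpha}\,d\nu\le C\lambda.\tag{10}$$

**Step 3: local mass, flat weights.** Let $F=S_mh$. If $d=-1$, then $F=E-\lambda p$ and $\|F\|_\infty\le2\lambda$. If $d\ge0$, take $a=\lceil m/s_*\rceil$. By (3),

$$F=(E-\lambda p)-V_a*(E-\lambda p)+V_a*F .$$

The last term has at most $2a$ frequencies, so (8) gives $|V_a*F|\le\sqrt{2a}\,\|F\|_2\le C\lambda$. By Lemma 4(1), in both cases

$$\|F\|_\infty\le\Lambda:=C\lambda\log(2s_*),$$

and (5) follows.

Let $P_z$ be the Poisson kernel of the unit disc, and write $\mathcal P\mu(z)=\int P_z\,d\mu$. Define the holomorphic function $G(z)=\sum_{k\ge1}h[m+k]z^k$. Comparing Fourier series gives

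$$\mathcal P(e^{-im\theta}h)(z)=G(z)+\mathcal P(e^{-im\theta}F)(z)+\bar z^{2m}\,\overline{G(z)}.$$

Let $|z|\le r_0:=1-1/m$, so that $|z|^{2m}\le e^{-2}$. With $R=1/(1-|z|)$ and $\alpha=\arg z$, we have $P_z\asymp\omega_{R,\alpha}$ and $e^{-im\theta}P_z\prec C\omega_{R,\alpha}$. Hence (6) yields

$$|G(z)|\le C\Big(\int P_zD\,d|\hat x|+\Lambda\Big)\le C\big(\mathcal P\nu(z)+\Lambda\big).\tag{11}$$

Let $u=p-Q$ and $\tilde u(z)=\sum_{|k|\le m}u[k]z^{m+k}$. By the maximum principle, $|\tilde u|\le2$ on the disc. The product of $u$ with the part of $h$ above frequency $m$ has only positive frequencies. Therefore

$$\mathcal P\nu=\mathcal P(uF)+2\operatorname{Re}(\tilde uG).$$

Consider the holomorphic function $Z=2\tilde uG+3\Lambda$. By the last identity and (11), there is a constant $A_2>1$ such that

$$\mathcal P\nu+\Lambda\le\operatorname{Re}Z\le|Z|\le A_2(\mathcal P\nu+\Lambda)\qquad(|z|<r_0).$$

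Thus $|\arg Z|<\pi\beta_0/2$ for a constant $\beta_0\in(0,1)$, and $Z^{1/\beta_0}$ has positive real part.

Take $z=r_0^2e^{i\alpha}$ and $z'=r_0(1-s_*/m)e^{i\alpha}$. Their hyperbolic distance in the disc of radius $r_0$ is at most $\log(2s_*)$. The Schwarz–Pick lemma for $Z^{1/\beta_0}$ gives $|Z(z)|\le(2s_*)^{\beta_0}|Z(z')|$. By (8), $\mathcal P\nu(z')\le2m\|\nu\|_{TV}/s_*\le C\lambda$, so $|Z(z')|\le C\Lambda$. With $\beta=(1+\beta_0)/2$, we obtain

$$\sup_\alpha\int\omega_{m,\alpha}\,d\nu\le Cs_*^{\beta_0}\Lambda\le Cs_*^\beta\lambda.\tag{12}$$

**Step 4: conclusion.** Item (i) follows from (4), the bounds on $\|\nu\|_{TV}$, and (10) or (12).

Choose an even smooth cutoff $f$ that equals $1$ on $B_i$, vanishes where $\operatorname{dist}(\cdot,t_i)\ge2/m$, and satisfies $f\prec C$. Its support meets no other ball, since $2+c_0<\pi$. Both $f$ and $fu_i$ are $\prec\frac Cm(\omega_{m,\theta_i}+\omega_{m,-\theta_i})$.

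Apply (6) to these two functions. Their integrals over the complement of $B_i$ are bounded by (i), since $D=1$ on that part of their support. After enlarging the constant in $\mathcal E$, we get

$$|\hat x(B_i)-a_i|\le\mathcal E,\qquad\Big|\int_{B_i}u_i\,d\hat x\Big|\le\mathcal E.$$

The first inequality is (ii). By (F1), $p$ cannot take both values $\pm1$ on $B_i$, so $\hat x$ has constant sign there. If $|a_i|\ge2\mathcal E$, then $|\hat x(B_i)|\ge|a_i|/2$. Item (iii) follows from (i) and the second inequality. ∎

## 3. Non-uniform spline reconstruction

### 3.1. Observations

Let $f$ be a spline of degree $d\ge0$ with knots $t_1,\dots,t_s\in(-1,1)$. Let $a_i$ be the jump of $f^{(d)}$ at $t_i$, where derivatives are now taken in $t$. Then $x=f^{(d+1)}=\sum_ia_i\delta_{t_i}$, and

$$c_k(x)=\sum_{l=0}^d(-1)^l\big[f^{(d-l)}\varphi_k^{(l)}\big]_{-1}^1+(-1)^{d+1}\int_{-1}^1f\varphi_k^{(d+1)}\,dt.\tag{13}$$

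As in [8, Assumption 1], the boundary values are known and a polynomial $P$ is observed. Its integrals against $\varphi_k^{(d+1)}$, $d<k\le m$, equal those of $f$ up to independent $\mathcal N(0,\sigma^2)$ errors.

### 3.2. Algorithm and guarantee

1. Compute $y_k$ from (13), with $P$ in place of $f$ in the last integral.
2. Find a finitely supported solution $\hat x$ of (1), with the tapered weights and $\lambda=\lambda_0$.
3. Integrate $\hat x$ a total of $d+1$ times, starting from the boundary values at $-1$, to obtain $\hat f$.

The constraints in (1) make $\hat f$ match the boundary values at $1$. Here any atoms at $\pm1$ are counted as knots.

**Theorem 4.** *Assume that $\sigma>0$, that $d\le m/4$, and that $m$ and the knots satisfy the hypothesis of Theorem 1. Put $\mathcal E=C\sigma\sqrt{(1+\eta)\log m/m}$. With probability at least $1-[5(m+d+1)]^{-\eta}$, the following holds for every $i$. The jumps of $\hat f^{(d)}$ in $B_i$ add up to $a_i$ within $\mathcal E$. If $|a_i|\ge2\mathcal E$, their barycentre lies within $2\rho_i\mathcal E/|a_i|$ of $t_i$.*

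*Proof.* The last integral in (13) vanishes for $k\le d$. So $y$ follows the model of Section 2, and Theorem 1(a) applies. ∎

## Appendix A. Noise and first order conditions

By (F1), an even real polynomial of degree at most $m$ reaches at least $1/\sqrt2$ times its sup norm at one of the points $j\pi/(2m)$, $0\le j\le2m$. Each value of $E$ is a centred Gaussian variable with variance at most $2\sigma^2(m-d)$. Hence

$$\mathbb P(\|E\|_\infty>\lambda_0)\le(2m+1)\exp\Big(-\frac{\lambda_0^2}{8\sigma^2(m-d)}\Big)\le\frac12[5(m+d+1)]^{-\eta}.$$

For the tapered weights, $\sum_kw_k^2\le(m-d)+3(d+1)\le4(m-d)$. So the same bound holds for the event $\|E_w\|_\infty>2\lambda_0$.

Write $\mathbf c(\mu)=(c_k(\mu))_{k\le m}$. By Hahn–Banach, $\mathcal N(c)=\min\{\|\mu\|_{TV}:\mathbf c(\mu)=c\}$ is the norm on $\mathbb R^{m+1}$ dual to $\alpha\mapsto\|\sum_k\alpha_k\varphi_k\|_\infty$. Thus (1) reduces to a coercive convex problem on an affine subspace of $\mathbb R^{m+1}$. Solutions exist, and by Carathéodory's theorem some have finite support.

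Any solution has $\|\hat x\|_{TV}=\mathcal N(\mathbf c(\hat x))$. Optimality gives $\alpha\in\partial\mathcal N(\mathbf c(\hat x))$ with $\lambda\alpha_k=w_k(y_k-c_k(\hat x))$ for $k>d$. The polynomial $p=\sum_k\alpha_k\varphi_k$ satisfies $|p|\le1$ and $\int p\,d\hat x=\|\hat x\|_{TV}$. This gives (3) and proves Lemma 3. ∎

## Appendix B. Proof of Lemma 4

(1) We have

$$V_a(\theta)=\frac{\sin((2d+a)\theta/2)\,\sin(a\theta/2)}{a\sin^2(\theta/2)}.$$

So $|V_a|\le C\min\{d+a,\,|\theta|^{-1},\,(a|\theta|^2)^{-1}\}$, and it remains to integrate.

(2) Assume $d\ge0$. The sequence $\psi(l)=\min\{1,l/(d+1)\}^{1/3}$, $l\ge0$, is concave. Hence $\psi(l)=\sum_{a=1}^{d+1}\pi_a\min\{1,l/a\}$ for a probability vector $(\pi_a)$, and $\sum_{a\le l}\pi_a\le\psi(l)$. The multiplier $1-\tau$ has kernel $\sum_a\pi_aV_a$. Group the indices $a$ dyadically and use (1). The $L^1$ norm of this kernel is then at most $C\sum_{j\ge0}(j+1)2^{-j/3}$.

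(3) Extend $1/(1-|t|)$ from $|t|\le1-\varepsilon/2$ to a $C$-Lipschitz function supported in $[-1,1]$. Let $V$ be the kernel whose coefficients are the values of this function at $k/(m+1)$. Put $\varpi=1+m^2|1-e^{i\theta}|^2$. By Cauchy–Schwarz and Parseval,

$$\|V\|_1^2\le\int\varpi^{-1}\int\varpi|V|^2\le\frac Cm\cdot Cm.\qquad∎$$

## Appendix C. Proof of Theorem 2

Let $r=(s+1)/2$, $\theta_l=l\pi/(2r)$ for $1\le l\le s$, and $x^0=a\sum_l\delta_{t_l}$. We use the nodes of odd index to keep the exact moments unchanged. For a measure $\mu$, put

$$\mathcal G\mu=\frac1r\sum_{l\text{ odd}}(S_d\mu)(t_l)\,\delta_{t_l}=(S_d\mu)\sum_{j\in\mathbb Z}(-1)^je^{2ijr\theta},$$

with $\mathcal G=0$ if $d=-1$. The frequency blocks on the right are disjoint. So $\mu-\mathcal G\mu$ has vanishing moments up to order $d$.

Suppose that $|\mu[k]|\le\mathcal E_*$ for $|k|\le m$. Since $2d+1\le r/4$, the weights of $\mathcal G\mu$ are at most $\mathcal E_*/4$ in modulus. Also $\|S_m\mathcal G\mu\|_2^2\le(m/r+2)\,r\mathcal E_*^2/4\le m\mathcal E_*^2$. Hence $\|S_m(\mu-\mathcal G\mu)\|_2^2\le8m\mathcal E_*^2$. The law of the data under $x^0+\mu-\mathcal G\mu$ therefore has Kullback–Leibler divergence at most

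$$4m\mathcal E_*^2/\sigma^2=\tfrac14\log(r-1)$$

from the law under $x^0$.

For each of the $r-1\ge16$ even indices $l$, take $\mu_l=\mathcal E_*\delta_{t_l}$ for the first claim. For the second, take $\mu_l=a(\delta_{t_l'}-\delta_{t_l})$ with $t_l'=\cos(\theta_l+\mathcal E_*/(ma))$. In both cases $|\mu_l[k]|\le\mathcal E_*$ for $|k|\le m$, and $x^0+\mu_l-\mathcal G\mu_l$ belongs to the stated class.

By Fano's inequality [17], any rule for guessing $l$ fails with probability at least $1/2$ for some $l$. In the first family, two members differ by $\mathcal E_*$ in some amplitude. In the second, they differ by $|t_l'-t_l|\ge c\rho_l\mathcal E_*/a$ in some position. More accurate estimators than those allowed by the theorem would thus identify $l$. ∎

## Appendix D. Proof of Theorem 3

By scaling, assume $\lambda=1$. In this appendix $N=m/3$. By Appendix A and a chi-square bound, with the stated probability we have $\|E\|_\infty\le1$ and $\|E\|_2\le2/\kappa$. Note that $\kappa\ge\sqrt{\log m}$ is large.

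We first solve a periodic problem. We then vary its parameters slowly, so that the function $G$ of (11) becomes large.

**Step 1: the periodic problem.** For $a\in\mathbb R$ and $g\in\mathbb C$, put $y=aS_3\delta_0+2\operatorname{Re}(ge^{3i\phi})$. Let $q$ be the $L^2$ projection of $y$ on the real trigonometric polynomials of degree at most $3$ that are bounded by $1$. By the duality of Appendix A, such a polynomial $q$ is the projection if and only if there is a measure $\mu$ with

$$q\mu=|\mu|,\qquad S_3\mu=y-q.$$

Put $b=q[3]$ and $U=\bar bg$. Since $q'\mu=0$ and $\int qq'=0$, we have $\int q'y=0$, that is,

$$a\,q'(0)=-6\operatorname{Im}U.\tag{14}$$

*Claim.* There is $\delta>0$ such that every point of

$$\Omega=\{U:\ \operatorname{Re}U\ge-\delta,\ |\operatorname{Im}U|\le\delta(1+\operatorname{Re}U)\}$$

is obtained from some $(a,g)$ with $c\le|b|\le1$ and $|a|+|g|+\|\mu\|_{TV}\le C(1+|U|)$.

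Since $\|\mu\|_{TV}=\int q(y-q)$, it suffices to bound $a$, $g$ and $b$. There are three cases.

*Case $\operatorname{Re}U\le1/8$.* Choose $b$ with $|b|^2=\max\{\operatorname{Re}U,\delta\}$, and $a\ge0$ with $a\bar b=|b|^2-U$. Put $g=b-a$. Then $a\le4\sqrt\delta$, and $\|y\|_\infty\le5a+2|b|\le1$ for small $\delta$. So $q=y$, $q[3]=b$ and $\bar bg=U$.

*Case $\operatorname{Re}U\ge1/2$.* Take $g=it-a$ with $t>0$, so that $y=aS_2\delta_0-2t\sin3\phi$. Let $\phi_j$ be the six extrema of $\sin3\phi$, and put

$$\mu=\frac16\sum_j\Big(a\,(S_2\delta_0)(\phi_j)-\big(t-\tfrac12\big)\sin3\phi_j\Big)\delta_{\phi_j}.$$

Then $S_3\mu=y+\sin3\phi$. If $5|a|\le t-1/2$, this measure shows that $q=-\sin3\phi$. In that case $b=i/2$ and $U=(t+ia)/2$. For $\delta\le1/30$ this covers the present case.

*Case $1/8\le\operatorname{Re}U\le1/2$.* Keep $g=it-a$, with $t\in[1/4,2]$ and $|a|\le a_0$. For $a=0$ we have $q=-\min\{2t,1\}\sin3\phi$ and $U=t\min\{t,1/2\}$. The projection is Lipschitz in $y$. So for small $a_0$ we have $|b|\ge1/8$ and $q'(0)\le-1$ on this rectangle. Moreover $\operatorname{Re}U<1/8$ on the side $t=1/4$, and $\operatorname{Re}U>1/2$ on the side $t=2$. By (14), $\pm\operatorname{Im}U\ge a_0/6$ on the sides $a=\pm a_0$. The Poincaré–Miranda theorem shows that $U$ takes every value in $[1/8,1/2]+i[-a_0/6,a_0/6]$. This proves the claim.

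Replacing $g$ by $\bar g$ reflects $q$ and $\mu$, and conjugates $b$ and $U$.

**Step 2: the target measure.** Put $H=\lfloor\kappa^{1/50}\rfloor$, $Y=H^4$, $R=H^{14}$ and $r=1-1/H$. Then $N\ge H^{50}/3$. For a small absolute constant $\beta_1>0$, the function

$$\mathcal U(z)=(1-rz)^{-\beta_1}-1$$

maps the closed disc into $\Omega$. It satisfies $\mathcal U(0)=0$, $|\mathcal U|\le CH$, $|\mathcal U'|\le CH^2$ and $\mathcal U(r)\ge cH^{\beta_1}$.

Cut $[0,\pi]$ into $Y$ equal arcs. On each arc, choose $(a,g)$ by the claim so that $\bar bg$ is the value of $\mathcal U$ at the midpoint. On the mirror arc use $(a,\bar g)$. This defines step functions $a,g,b$ and families $q_\theta,\mu_\theta$, with

$$\|\bar bg-\mathcal U\|_\infty\le CH^{-2}.$$

Let $\tilde\ell$ be the conjugate function of $\ell=\log|b|$, and let $\mathcal B=e^{\ell+i\tilde\ell}$. Both $\mathcal B$ and $1/\mathcal B$ are boundary values of bounded holomorphic functions. Put $\psi=-\tilde\ell-\arg b$, with a bounded odd choice of the step function $\arg b$. Then $\psi$ is odd, $\|\psi\|_2\le C$, and

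$$be^{i\psi}=\overline{\mathcal B},\qquad ge^{i\psi}=\mathcal U/\mathcal B+O(H^{-2}).\tag{15}$$

Write $f_R=K_R*f$, and define

$$p_l=q_\theta[l]\,e^{il\psi/3},\qquad \mu_l=\mu_\theta[l]\,e^{il\psi/3},\qquad x_l=a\,e^{il\psi/3}.$$

A step function $f$ on our arcs satisfies $\|f(\cdot+u)-f\|_2\le C\|f\|_\infty\sqrt{Y|u|}$. Conjugation commutes with translations and contracts $L^2$, so $\|\psi(\cdot+u)-\psi\|_2\le C\sqrt{Y|u|}$. Since $\int K_R(u)|u|^{1/2}\le CR^{-1/2}$, we get, for $|l|\le3$,

$$\|f-f_R\|_2\le CH^{-5}\ \ (f=\psi,\,p_l),\qquad \|f-f_R\|_2\le CH^{-4}\ \ (f=a,\,x_l).\tag{16}$$

Put $\Phi(\theta)=N\theta+\psi_R(\theta)/3$. By Bernstein's inequality, $\|\psi_R^{(j)}\|_\infty\le CR^{j+1}$. In particular $\Phi'=N+O(R^2)$. The target is

$$x=\sum_{\alpha:\ \Phi(\alpha)\in2\pi\mathbb Z}\frac{a_R(\alpha)}{\Phi'(\alpha)}\,\delta_\alpha=\sum_{l\in\mathbb Z}a_R\,e^{il\Phi}.$$

This measure is even. Its weights are $O(H/m)$, and its atoms are at least $5\pi/m$ apart, so it satisfies (S).

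**Step 3: the dual polynomial.** Define

$$p^*=\sum_l(p_l)_R\,e^{ilN\theta},\qquad \mu^*=\sum_l(\mu_l)_R\,e^{ilN\theta},\qquad x^*=\sum_l(x_l)_R\,e^{ilN\theta}.$$

We have $p^*(\theta)=\int K_R(\theta-\alpha)\,q_\alpha(N\theta+\psi(\alpha)/3)\,d\alpha/2\pi$, so $|p^*|\le1$. By (15), $p_3$ has no positive frequencies. Hence $\deg p^*\le m$.

The measure $\mu^*$ is given by the same averaging formula. As $2R\le N$, this yields

$$\|\mu^*\|_{TV}\le\int\|\mu_\alpha\|_{TV}\,\frac{d\alpha}{2\pi}=\sum_{|l|\le3}\int\bar p_l\,\mu_l\le\int p^*\,d\mu^*+CH^{-4},\tag{17}$$

where the last step uses (16) and $|\mu_l|\le CH$.

By Step 1, $\mu_l-x_l+p_l$ vanishes for $|l|\le2$ and equals $ge^{i\psi}$ for $l=3$. The function $\mathcal U/\mathcal B$ has only positive frequencies. So (15) gives $\|S_m(\mu^*-x^*)+p^*\|_2\le CH^{-2}$.

Next compare $x$ with $x^*$. By (16), their terms with $|l|\le3$ differ by $O(H^{-4})$ in $L^2$. The terms of $x^*$ with $|l|\ge4$ do not contribute to $S_mx^*$. For $|l|\ge4$ and $|k|\le m$, we have $|l\Phi'-k|\ge|l|N/5$. Two integrations by parts then give $|(a_Re^{il\Phi})[k]|\le CHR^2/(lN)^2$. Summing over $l$ and $k$, we find that

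$$e:=S_m(\mu^*-x)+p^*-E\qquad\text{satisfies}\qquad\|e\|_2\le CH^{-2}.$$

Let $\hat x$ be a solution of the flat program, and let $p$ be as in (3). Then $S_m(\hat x-\mu^*)=-(p-p^*)-e$. On the other hand, $p\hat x=|\hat x|$ and (17) give $\int(p-p^*)\,d(\hat x-\mu^*)\ge-CH^{-4}$. Hence

$$\|p-p^*\|_2\le CH^{-2}.\tag{18}$$

**Step 4: the error is large.** The measure $\zeta=h+p-E$ has no frequencies in $[-m,m]$. Since $p'\hat x=0$, we have $p'\zeta=-p'x+p'(p-E)$.

Let $\mathcal K(\theta)=\sum_{j\ge1}r^je^{-ij\theta}$. Then $|\mathcal K|\le H$, $|\mathcal K'|\le H^2$ and $\|\mathcal K\|_1\le C\log H$. With $G$ as in (11),

$$\int\mathcal K\,p'\,d\zeta=G(r)\sum_{|k|\le m}p'[k]\,r^{m+k}.$$

The last sum has modulus at most $\|p'\|_\infty\le m$. Therefore

$$|G(r)|\ge\frac1m\Big|\int\mathcal K\,p'\,dx\Big|-C\log H.\tag{19}$$

By (F2), Bernstein's inequality and (18), replacing $p$ by $p^*$ changes the first term on the right by $O(H^2\|p-p^*\|_2)=O(1)$.

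At the atoms of $x$ we have $e^{iN\theta}=e^{-i\psi_R/3}$. So at these points $(p^*)'/m=\Theta+O(R/N)$, where

$$\Theta=\sum_{|l|\le3}\frac{il}3\,(p_l)_R\,e^{-il\psi_R/3}.$$

By (16), $\|\Theta-q_\theta'(0)/3\|_2\le CH^{-5}$. The integral of $\mathcal K\Theta$ against $x$ is a Riemann sum for $\int\mathcal K\,a_R\Theta$, with error $O(H^2R^2/N)$. Using (16) and then (14), we get

$$\frac1m\int\mathcal K\,(p^*)'\,dx=\frac13\int\mathcal K\,a\,q_\theta'(0)+O(1)=-2\int\mathcal K\operatorname{Im}\mathcal U+O(1)=i\,\mathcal U(r)+O(1).$$

Hence (19) gives $|G(r)|\ge cH^{\beta_1}$ once $m_0$ is large.

Finally, $\|S_mh\|_\infty=\|E-p\|_\infty\le2$, and (S) gives the hypothesis of Theorem 1 with $\varepsilon=1/6$. So the first inequality in (11) holds with $\Lambda=2$. Since $1-r\ge1/m$, it yields

$$|G(r)|\le C\Big(1+m\sup_t\int_{B(t)}D\,d|\hat x|\Big).$$

The theorem follows with $\beta'=\beta_1/50$. ∎

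## References

[1] M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987).

[2] J.-M. Azaïs, Y. De Castro, F. Gamboa, Spike detection from inaccurate samplings, *Appl. Comput. Harmon. Anal.* 38 (2015).

[3] T. Bendory, S. Dekel, A. Feuer, Exact recovery of non-uniform splines from the projection onto spaces of algebraic polynomials, arXiv:1412.6254.

[4] M. Burger, S. Osher, Convergence rates of convex variational regularization, *Inverse Problems* 20 (2004).

[5] E. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.* 67 (2014).

[6] E. Candès, C. Fernandez-Granda, Super-resolution from noisy data, *J. Fourier Anal. Appl.* 19 (2013).

[7] H. Cycon, R. Froese, W. Kirsch, B. Simon, *Schrödinger Operators*, Springer, 1987.

[8] Y. De Castro, G. Mijoule, Non-uniform spline recovery from small degree polynomial approximation, arXiv:1402.5662.

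[9] Z. Ding, E. Epperly, L. Lin, R. Zhang, The ESPRIT algorithm under high noise: optimal error scaling and noisy super-resolution, arXiv:2404.03885.

[10] V. Duval, G. Peyré, Exact support recovery for sparse spikes deconvolution, arXiv:1306.6909.

[11] A. Fannjiang, W. Li, W. Liao, Optimality of Gradient-MUSIC for spectral estimation, arXiv:2504.06842.

[12] C. Fernandez-Granda, Support detection in super-resolution, *Proc. SampTA* (2013).

[13] C. Fernandez-Granda, Super-resolution of point sources via convex programming, arXiv:1507.07034.

[14] Q. Li, G. Tang, Approximate support recovery of atomic line spectral estimation: a tale of resolution and precision, arXiv:1612.01459.

[15] C. Poon, N. Keriven, G. Peyré, The geometry of off-the-grid compressed sensing, arXiv:1802.08464.

[16] G. Tang, B. N. Bhaskar, B. Recht, Near minimax line spectral estimation, arXiv:1303.4348.

[17] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
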